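# The Heterogeneity Threshold for Adaptive Dense Subhypergraph Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense subhypergraph on $n$ vertices is planted in an $m$-uniform rank-1 random hypergraph on $N$ vertices with unknown weights. Yuan and Shang proposed a test that attains the scan boundary when the ratio $R$ of the largest to the smallest weight is $o(n^{1/(m+1)})$. We determine how far this condition can be relaxed. For $n\le N^{1-\delta}$ and expected degrees bounded below, the scan boundary can be attained if and only if $\min\{R,n^{m-1}\}=o(N\sqrt{\log N/n})$. We also find the exact asymptotic minimax risk across this threshold. For graphs, adaptation is free throughout the range $n\le N^{2/3}$. For every $m\ge3$, it can fail for some $n$ far below $\sqrt N$. A second example shows that the lower bound on the degrees cannot be weakened by any power of $N$.

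**MSC2020 subject classifications:** Primary 62G10; secondary 05C80, 05C65.

**Keywords and phrases:** adaptive test, minimax lower bound, rank-1 hypergraph, degree heterogeneity.

## 1. Introduction

Fix $m\ge2$ and let $\mathcal V=\{1,\dots,N\}$. An $m$-uniform hypergraph on $\mathcal V$ is given by edge indicators $A_I$, where $I$ ranges over the $m$-subsets of $\mathcal V$. Write $A_D=\sum_{I\subset D}A_I$ for the number of edges inside $D$.

For $W\in(0,1]^N$, let $\mathbb P_W$ be the law under which the $A_I$ are independent Bernoulli variables with means $p_I=\prod_{i\in I}W_i$. Let $\mathbb P_{W,S,\rho}$ be the law obtained by replacing $p_I$ with $\rho p_I\le1$ for all $I\subset S$. We consider the problem

$$H_0:\ A\sim\mathbb P_W,\qquad H_1:\ A\sim\mathbb P_{W,S,\rho}\ \text{ for some } |S|=n,\ \rho>1.\tag{1}$$

Throughout, $n\to\infty$ and $n\le N^{1-\delta}$ for a fixed $\delta>0$.

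Let $h(t)=(1+t)\log(1+t)-t$, and fix any sequence $\omega_N\to\infty$ with $\omega_N\le n/2$. We call a nonempty set $D\subset S$ a *witness of strength $K$* if

$$\mathbb E_W[A_D]\,h(\rho-1)\ge K|D|\log\frac N{|D|},\qquad \rho\,\mathbb E_W[A_D]\ge\omega_N.\tag{2}$$

When $W$ is known, the scan test detects every alternative with a witness of constant strength $K>1$, however heterogeneous the weights are. This is Theorem 2.2 of Yuan and Shang [7]. For unknown $W$, their Theorem 3.1 states the same conclusion under the condition

$$\Big(\frac{W_{\max}}{W_{\min}}\Big)^m=o\Big(n^{\frac m{m+1}}\wedge W_{\min}^m\Big(\frac Nn\Big)^{m-1-\delta_m}\Big),\tag{3}$$

where $\delta_m=0$ for even $m$ and $\delta_m\in(0,1)$ for odd $m$. They describe the rate $n^{m/(m+1)}$ as optimal. For $m=2$, condition (3) is due to Bogerd, Castro, van der Hofstad and Verzelen [2], who explain that its exponent is the best possible for their estimator. We ask how much heterogeneity can be tolerated by *any* test.

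Put $\sigma=\sum_iW_i$. For $R\in[1,\infty]$, define

$$\mathcal W(R)=\{W\in(0,1]^N:\ W_{\max}\le RW_{\min},\ \ W_{\min}\sigma^{m-1}\ge1\}.\tag{4}$$

The last inequality says that all expected degrees are at least $(1+o(1))/(m-1)!$. It follows from (3), which forces $W_{\min}^mN^{m-1}\to\infty$. Let $\mathcal A(R,K)$ be the set of alternatives $(W,S,\rho)$ with $W\in\mathcal W(R)$ that have a witness of strength $K$. The adaptive minimax risk is

$$\phi_N^*(R,K)=\inf_T\Big\{\sup_{\mathcal W(R)}\mathbb P_W(T=1)+\sup_{\mathcal A(R,K)}\mathbb P_{W,S,\rho}(T=0)\Big\}.$$

The infimum is over all tests, possibly randomized, with no restriction on computation. An asymptotically powerful test exists if $\phi_N^*\to0$, and all tests are asymptotically powerless if $\phi_N^*\to1$. We compute $\phi_N^*(R,K)$ up to $o(1)$. The only respect in which our assumptions on the model are stronger than those of [7, Theorem 3.1] is that $n\le N^{1-\delta}$ replaces $n=o(N)$.

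The closest earlier results are those of [2, 7]. Sharp boundaries in the homogeneous model were obtained in [1] for graphs and in [6] for hypergraphs. A polynomial-time test for heterogeneous graphs appears in [8]. Jin, Ke, Turner and Zhang [5] locate the information-theoretic boundary for a small community in a degree-corrected graph, up to logarithmic factors, when the weights are of comparable size. The idea of hiding a signal by rescaling vertex weights, which drives our first lower bound, is the degree matching of [3, 4, 5]. These works do not identify the level of heterogeneity at which adaptation to (2) breaks down.

Section 2 states the boundary and proves the lower bounds. Section 3 constructs a test that attains it. The supporting lemmas are proved in Section 4.

## 2. Detection boundary when $p$ is unknown

Write $L=\log N$ and $t=\rho-1$. Note that $\delta L\le\log(N/k)\le L$ for $1\le k\le n$. The symbols $\lesssim,\gtrsim,\asymp$ and the letter $C$ involve constants that do not depend on $N$. Both $R$ and $K$ may vary with $N$. We assume, for a fixed $\epsilon\in(0,1)$, that

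$$1+\epsilon\le K=o\Big(\frac{N^2}{nL}\Big).\tag{5}$$

Define

$$R_*=R\wedge n^{m-1},\qquad \Lambda_N=m(m-1)\,K\,\frac{N^2\log(N/n)}{nR_*^2},$$

and let $\Phi$ be the standard normal distribution function.

**Theorem 2.1.** *Under (5),*
$$\phi_N^*(R,K)=2\Phi\Big(-\tfrac12\sqrt{\Lambda_N}\Big)+o(1).$$

**Corollary 2.2.** *Let $K>1$ be constant. An asymptotically powerful test exists if and only if*
$$R\wedge n^{m-1}=o\Big(N\sqrt{\frac{\log N}{n}}\Big).\tag{6}$$
*All tests are asymptotically powerless if and only if $R\wedge n^{m-1}\gg N\sqrt{\log N/n}$.*

Thus neither the exponent in (3) nor its dependence on the parity of $m$ is intrinsic to the problem. For example, take $m=3$ and $n=N^{4/9}$. Condition (3) requires $R\ll N^{1/9}$, while the true threshold is $N^{7/9}\sqrt{\log N}$. Beyond the threshold, and within the range (5), detection is possible exactly when $K\gg nR_*^2/(N^2\log N)$.

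With no bound on the weight ratio ($R=\infty$), condition (6) becomes
$$n^{2m-1}=o(N^2\log N).$$
For comparison, in dense homogeneous hypergraphs with known edge probability, the scan boundary is optimal for $n$ up to $N^{m/(m+1)}$, ignoring logarithms [1, 6]. When $m=2$, adaptation is therefore free in this whole range. When $m\ge3$, it fails beyond the exponent $2/(2m-1)\le2/5$.

To prove the lower bound, we let $S$ carry almost all of the weight. A change of weights then reproduces the alternative exactly on every edge with at most one vertex outside $S$.

*Proof of Theorem 2.1.* By passing to subsequences, we may assume that $\Lambda_N\to\Lambda\in[0,\infty]$.

The upper bound is trivial if $\Lambda=0$. Otherwise, fix $0<z<\sqrt\Lambda/2$. Theorem 3.1 below gives $\limsup\phi_N^*\le2\Phi(-z)+8m\alpha/\epsilon$ for all small $\alpha>0$. Let $\alpha\downarrow0$ and then $z\uparrow\sqrt\Lambda/2$.

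For the lower bound we may assume $\Lambda<\infty$. Then $R_*^2\gtrsim KLN^2/n$. Together with (5), this gives

$$R_*\to\infty,\qquad \frac N{nR_*}\to0,\qquad \frac{KL}{R_*}\to0.\tag{7}$$

Fix $S$ with $|S|=n$, and choose any $b$ with $R_*/n^{m-1}\le b^m\le1$. The function $h(t)/(1+t)$ increases from $0$ to $\infty$, so we can define $\rho=1+t$ by

$$\binom nm b^m\,\frac{h(t)}{1+t}=Kn\log\frac Nn.\tag{8}$$

By (7), $t\to0$ and

$$t^2\sim\frac{2\,m!\,K\log(N/n)}{n^{m-1}b^m}.\tag{9}$$

Consider the weights

$$W_i^0=\begin{cases}b,&i\in S,\\ b/R_*,&i\notin S,\end{cases}\qquad\qquad W_i^1=\begin{cases}b\rho^{-1/m},&i\in S,\\ b\rho^{(m-1)/m}/R_*,&i\notin S.\end{cases}$$

For large $N$, both vectors have weight ratio at most $R_*$, and both satisfy $W_{\min}\sigma^{m-1}\ge b^mn^{m-1}/R_*\ge1$. Hence both lie in $\mathcal W(R)$. Moreover $\rho\,\mathbb E_{W^1}[A_S]=\binom nm b^m\gtrsim nR_*$. By (8), $S$ is a witness of strength $K$, so $(W^1,S,\rho)\in\mathcal A(R,K)$.

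Suppose $I$ has $j$ vertices outside $S$. Under $\mathbb P_{W^0}$ it is an edge with probability $q_I=b^mR_*^{-j}$. Under $\mathbb P_{W^1,S,\rho}$ this probability is also $q_I$ if $j\le1$. If $j\ge2$, it is $q_I(1+t_I)$ with $t_I=\rho^{j-1}-1$. So only the sets with $j\ge2$ enter the likelihood ratio. Summing over them,

$$\sum_Iq_It_I^2=\sum_{j=2}^m\binom n{m-j}\binom{N-n}j\frac{b^m(\rho^{j-1}-1)^2}{R_*^j}\sim\frac{n^{m-2}N^2b^mt^2}{2(m-2)!\,R_*^2}\sim\Lambda_N.$$

Here the term $j=2$ dominates by (7), and the last step is (9).

The log-likelihood ratio is a sum of independent terms
$$A_I\log(1+t_I)+(1-A_I)\log\Big(1-\frac{q_It_I}{1-q_I}\Big).$$
Since $q_I,t_I\to0$ uniformly, these terms are uniformly $o(1)$. Their means are $-(\frac12+o(1))q_It_I^2$ under the null and $(\frac12+o(1))q_It_I^2$ under the alternative. Their variances are $(1+o(1))q_It_I^2$ under both.

If $\Lambda=0$, Pinsker's inequality shows that the total variation distance tends to zero. If $\Lambda>0$, Lindeberg's theorem gives the limit laws $\mathcal N(\mp\Lambda/2,\Lambda)$. In both cases, the Neyman–Pearson lemma shows that the least possible sum of the two errors tends to $2\Phi(-\sqrt\Lambda/2)$. $\square$

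When $R=o(n^{m-1})$, we can choose $R_*/n^{m-1}\ll b^m\ll1$ in this construction. Then every expected degree tends to infinity, and the sparsity condition $\max_I\rho^2p_I=o(1)$ of [7] holds.

We next show that the degree condition in (4) has the right exponent. This example does not satisfy the sparsity condition just mentioned, which is not needed for the scan test.

**Theorem 2.3.** *Fix $0<\eta<1/(2m)$. Let $n=N^{o(1)}$, $K=1+\eta/3$ and $R=N^{1-1/(4m)}$, so that $R=o(N\sqrt{\log N/n})$. If the last inequality in (4) is weakened to $W_{\min}\sigma^{m-1}\ge N^{-\eta}/2$, then all tests are asymptotically powerless.*

*Proof.* Put $a_0=N^{-(m-1)/m}$ and $q=N^{\eta/2-1}$. Define $a_1\in[a_0,1]$ by $a_1^{m-1}a_0=q$. Let $W^0$ equal $a_1$ on a fixed set $J$ of $m-1$ vertices and $a_0$ elsewhere. Call the sets $J\cup\{i\}$, $i\notin J$, *petals*.

For $F\subset\mathcal V\setminus J$ of size $r=n-m+1$, obtain $W^F$ from $W^0$ by multiplying the weights in $F$ by $N^{-\eta}$. Take $S=J\cup F$ and $\rho=N^{1+\eta/2}$. All these weight vectors have $\sigma\sim N^{1/m}$, so they satisfy the weakened degree condition. Their weight ratios are at most
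$$N^\eta a_1/a_0=N^{\eta+(m-2+\eta/2)/(m-1)}\le R.$$
Under the alternative, the $r$ petals inside $S$ have probability one, and every other $m$-subset of $S$ has probability at most $N^{-\eta}$. In particular $\rho\,\mathbb E_{W^F}[A_S]\ge r$ and
$$\mathbb E_{W^F}[A_S]\,h(\rho-1)\ge r(\log\rho-1)\ge KnL.$$
Thus $S$ is a witness of strength $K$.

Let $\Gamma_F$ be the event that the edges meeting $F$ are exactly its $r$ petals. Under the alternative, $\Gamma_F$ fails with probability $O(n^mN^{-\eta})=o(1)$, and the edges avoiding $F$ have their null law. Hence the alternative is within $o(1)$ of $\mathbb P_{W^0}(\cdot\mid\Gamma_F)$ in total variation. It remains to show that the uniform mixture of these conditional laws has a likelihood ratio with second moment $1+o(1)$.

Suppose $|F\cap F'|=j$. The $m$-sets meeting both $F$ and $F'$ satisfy
$$\sum p_I\le ja_0\sigma^{m-1}+r^2a_0^2\sigma^{m-2}\lesssim j+n^2/N.$$
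Exactly $j$ of them are petals. Taking the product over the others,
$$\frac{\mathbb P_{W^0}(\Gamma_F\cap\Gamma_{F'})}{\mathbb P_{W^0}(\Gamma_F)\mathbb P_{W^0}(\Gamma_{F'})}=q^{-j}\prod(1-p_I)^{-1}\le(1+o(1))(C/q)^j.$$
For independent uniform $F,F'$, we have $\mathbb P(|F\cap F'|=j)\le(2n^2/N)^j$. The second moment is therefore at most
$$(1+o(1))\sum_{j\ge0}(2Cn^2N^{-\eta/2})^j=1+o(1).\qquad\square$$

## 3. An adaptive test

For a vector $a$ and a set $U$, let
$$e_j(a;U)=\sum_{J\subset U,\,|J|=j}\ \prod_{i\in J}a_i.$$
We abbreviate $e_j(U)=e_j(W;U)$ and $w(U)=e_1(U)$. Thus $\mathbb E_W[A_D]=e_m(D)$.

Estimates of the weights are distorted when $S$ holds a large share of the weight or of the edges. We therefore combine a modified scan test with three tests of relations that hold for every rank-1 model.

Fix $\alpha\in(0,1/2)$ and $z>0$. Put each vertex into $\mathcal V_0$ independently with probability $\alpha$, and let $\mathcal V_1=\mathcal V\setminus\mathcal V_0$. For $i\in\mathcal V_1$, let $d_i$ be the number of edges formed by $i$ and $m-1$ vertices of $\mathcal V_0$. Set
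$$u_i=(\sqrt{d_i}+\sqrt{2L})^2,$$
an upper confidence bound for the mean of $d_i$.

**The modified scan test.** As in [2, 7], we scan with an estimate of $\mathbb E_W[A_D]$. Our estimate is
$$\widehat p_D=\Big(A_{\mathcal V_1}+\sqrt{LA_{\mathcal V_1}}\Big)\frac{e_m(u;D)}{e_m(d;\mathcal V_1)}.$$
Let $G(a,\mu)=\mu h([a/\mu-1]_+)$, which is nondecreasing in $a$ and nonincreasing in $\mu$. Set $T_1=1$ if $A_{\mathcal V_1}e_m(d;\mathcal V_1)>0$ and some $D\subset\mathcal V_1$ with $m\le|D|\le n$ satisfies
$$G(A_D,\widehat p_D)\ge\Big(1+\frac\epsilon2\Big)|D|\log\frac N{|D|}.$$

**A test for large $\rho$.** Let $Y_B$ count the edges with exactly one vertex in $B$. Set $T_2=1$ if some $B\subset\mathcal V$ with $|B|=n$ satisfies
$$A_B\wedge A_{B^c}\ge8nL,\qquad A_BA_{B^c}^{m-1}>16^m(Y_B+nL)^m.$$

**A scan over vertices of high degree.** Let $\ell=L^{1/4}$ and $H=\{i:\deg(i)\ge A_{\mathcal V}/(n\ell)\}$. Color the vertices independently and uniformly with $m$ colors, obtaining classes $\mathcal C_1,\dots,\mathcal C_m$. For $a,b\in\{0,1\}$, let $M_{ab}(B)$ count the edges $I$ that have one vertex of each color and satisfy $|I\cap B\cap\mathcal C_1|=a$ and $|I\cap B\cap\mathcal C_2|=b$. Set $T_3=1$ if some $B\subset H$ satisfies
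$$\det M(B)>A_{\mathcal V}^{3/2}\sqrt n\,\ell.$$

**A test based on vertices of low degree.** Let $\theta$ be the largest power of two such that at least $N/L^2$ vertices have $\theta/2<u_i\le\theta$. If there is none, set $T_4=0$. Otherwise put
$$F=\{i\in\mathcal V_1:u_i\le\theta\},\qquad U=\mathcal V_1\setminus F.$$
Let $\mathcal E_j$ be the family of $m$-subsets of $\mathcal V_1$ with exactly $j$ vertices in $F$, and let $X_j=\sum_{I\in\mathcal E_j}A_I$. Summing over ordered pairs, define
$$Q=\sum_{\substack{I\in\mathcal E_0,\,J\in\mathcal E_2\\ I\cap J=\emptyset}}A_IA_J-\frac{m-1}{2m}\sum_{\substack{I,J\in\mathcal E_1\\ I\cap J=\emptyset}}A_IA_J,\qquad \widehat v=X_0^2X_2+X_0X_2^2+X_1^3.$$
With $g=N/\sqrt{nR_*}$, set $T_4=1$ if $X_0\wedge X_1\wedge X_2\ge g$ and $Q\ge z\sqrt{\widehat v}$.

For $m=2$, $Q$ is a version of the classical Hardy–Weinberg statistic $X_0X_2-X_1^2/4$. The restriction to disjoint pairs centers it exactly: for every fixed $(U,F)$,
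$$\mathbb E_WQ=\Big[\binom{2m-2}m-\frac{m-1}m\binom{2m-2}{m-1}\Big]e_{2m-2}(U)\,e_2(F)=0.\tag{10}$$
Given $\mathcal V_0$, the partition $(U,F)$ is independent of the edges inside $\mathcal V_1$.

**Theorem 3.1.** *Suppose that (5) holds and $2z<(1-\alpha)^{m/2}\liminf\sqrt{\Lambda_N}$. Then $T=\max_{j\le4}T_j$ satisfies*
$$\sup_{\mathcal W(R)}\mathbb P_W(T=1)\le\Phi(-z)+o(1),\qquad \sup_{\mathcal A(R,K)}\mathbb P_{W,S,\rho}(T=0)\le\max\Big\{\Phi(-z),\frac{8m\alpha}\epsilon\Big\}+o(1).$$

*Proof.* It suffices to treat arbitrary sequences of parameters, and we may pass to subsequences. We write w.h.p. for "with probability tending to one". The assumptions give $R_*^2\lesssim KLN^2/n=o(N^4/n^2)$, so $g\to\infty$. Also, (4) gives
$$\sigma^m\ge NW_{\min}\sigma^{m-1}\ge N.$$

**Type I error.** By Lemma 4.3, w.h.p. $\widehat p_D\ge e_m(D)$ for all $D\subset\mathcal V_1$. The monotonicity of $G$ and Lemma 4.1(d) then give
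$$\mathbb P_W(T_1=1)\le o(1)+\sum_{k=m}^n\binom Nk\Big(\frac kN\Big)^{(1+\epsilon/2)k}\le o(1)+\sum_{k\ge m}\big(eN^{-\delta\epsilon/2}\big)^k=o(1).$$

For $T_2$, apply Lemma 4.1(d) with $s=2nL$ to $A_B$, $A_{B^c}$ and $Y_B$, and take a union bound over at most $N^n$ sets $B$. W.h.p., every $B$ with $A_B\wedge A_{B^c}\ge8nL$ satisfies
$$A_BA_{B^c}^{m-1}\le4^me_m(B)e_m(B^c)^{m-1}\le4^m\big(w(B)e_{m-1}(B^c)\big)^m\le16^m(Y_B+nL)^m.$$
The second inequality uses Lemma 4.1(b), and the third uses $\mathbb E_WY_B=w(B)e_{m-1}(B^c)$. So $T_2=0$ w.h.p.

For $T_3$, we have w.h.p. $A_{\mathcal V}\sim\sigma^m/m!$ and $\deg(i)\le2W_i\sigma^{m-1}+4L$ for all $i$. Put $s=4\,m!\,n\ell$. Since $\sigma^m/(n\ell)\gg L$, w.h.p. $H$ lies in the deterministic set $H'=\{i:W_i\ge\sigma/s\}$, which has at most $s$ elements.

Given the coloring, each matrix $\mathbb E_WM(B)$ has rank at most one and entries at most $\sigma^m$. By Lemma 4.1(d), outside an event of probability at most $8\cdot2^se^{-s}$, all entries of all $M(B)$ with $B\subset H'$ are within $O(\sqrt{\sigma^mn\ell})$ of their means. Then
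$$\det M(B)=O(\sigma^{3m/2}\sqrt{n\ell})=o(\sigma^{3m/2}\sqrt n\,\ell).$$
So $T_3=0$ w.h.p.

For $T_4$, it suffices by independence to consider an arbitrary deterministic sequence $(U,F)$. If one of $\mathbb EX_0,\mathbb EX_1,\mathbb EX_2$ stays bounded, then $T_4=0$ w.h.p. by Markov's inequality, since $g\to\infty$. If all three tend to infinity, then (10) and Lemma 4.4 bound the rejection probability by $\Phi(-z)+o(1)$.

**Type II error.** Let $D$ be a witness, $k=|D|$ and $x_N=w(S)/\sigma$. We may assume that $x_N\to x\in[0,1]$, and that each of $t$, $k/n$, $\rho e_m(S)/(nL)$ and $(\log\rho)/L$ has a limit in $[0,\infty]$. The following four cases are exhaustive.

*Case 1: $x=0$, and either $t=O(1)$ or $\rho e_m(S)=O(nL)$.* Let $D'=D\cap\mathcal V_1$ and $\mu=e_m(D')$. We have $\mathbb E[e_m(D)-\mu]\le m\alpha\,e_m(D)$. By Markov's inequality, $\mu\ge(1-\epsilon/8)e_m(D)$ with probability at least $1-8m\alpha/\epsilon$. As $j\log(N/j)$ increases for $j\le n$, this event implies
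$$\mu h(t)\ge\Big(1+\frac{3\epsilon}4\Big)|D'|\log\frac N{|D'|},\qquad\rho\mu\ge\frac{\omega_N}2.\tag{11}$$
We work on this event, conditionally on $\mathcal V_0$.

If $t=O(1)$, then $t^2\mu\to\infty$, so $A_{D'}=\mu(1+t+o_P(t))$. Lemma 4.3 gives $\widehat p_{D'}\le(1+o(t))\mu$ w.h.p. Since $h(t)/t^2$ is decreasing,
$$G(A_{D'},\widehat p_{D'})\ge\mu h\big((1-o_P(1))t\big)\ge(1-o_P(1))\mu h(t).$$
If $t\to\infty$, then $A_{D'}=(1+o_P(1))\rho\mu$, and Lemma 4.3 gives $\widehat p_{D'}\le\rho^{o(1)}\mu$ w.h.p. Hence
$$G(A_{D'},\widehat p_{D'})\ge(1-o_P(1))\rho\mu\log\rho\ge(1-o_P(1))\mu h(t).$$
In both situations, (11) yields $\mathbb P(T_1=0)\le8m\alpha/\epsilon+o(1)$.

*Case 2: $x=0$, $t\to\infty$ and $\rho e_m(S)\gg nL$.* W.h.p. $A_S\sim\rho e_m(S)$ and $A_{S^c}\sim\sigma^m/m!$, and both are $\gg nL$. Also $Y_S=O_P(w(S)\sigma^{m-1})$. By Lemma 4.1(a),
$$\frac{\rho e_m(S)\,\sigma^{m(m-1)}}{(w(S)\sigma^{m-1})^m}\gtrsim\frac{\rho e_m(S)}{1+e_m(S)}\to\infty.$$
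So the choice $B=S$ gives $T_2=1$ w.h.p.

*Case 3: $0<x<1$, $t\to0$ and $k\asymp n$.* By (2), $t^2\sigma^m\gtrsim nL$. Let
$$B=\{i\in S:W_i\ge\sigma/(n\sqrt\ell)\},$$
so that $w(S\setminus B)=o(\sigma)$. Every vertex of $B$ has expected degree $\gtrsim\sigma^m/(n\sqrt\ell)\gg L$, while $A_{\mathcal V}\asymp\sigma^m$ w.h.p. Hence $B\subset H$ w.h.p.

Given the coloring, $\mathbb EM(B)$ is the sum of two matrices of rank at most one, coming from $p_I$ and from $tp_I\mathbf 1_{I\subset S}$. Expanding the determinant gives
$$\det\mathbb EM(B)=t\prod_{j=1}^2w(\mathcal C_j\cap B)\,w(\mathcal C_j\setminus S)\ \prod_{j=3}^mw(\mathcal C_j)\,w(\mathcal C_j\cap S).$$
Each weight in this product has mean of order $\sigma$ and variance at most $\sigma$. Thus w.h.p.
$$\det\mathbb EM(B)\asymp t\sigma^{2m}\gtrsim\sigma^{3m/2}\sqrt n\,\ell^2.$$
By Chebyshev's inequality, $\det M(B)=\det\mathbb EM(B)+O_P(\sigma^{3m/2})$. So $T_3=1$ w.h.p.

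*Case 4: $x>0$, and at least one of $t\gtrsim1$, $k=o(n)$, $x=1$ holds.* Condition on $\mathcal V_0$ and $(d_i)$, in the event of Lemma 4.2. Let $v$ be obtained from $\widehat v$ by replacing each $X_j$ with its conditional mean. By Lemma 4.5, these means are $\gtrsim g^2$, so $X_0\wedge X_1\wedge X_2\ge g$ w.h.p.

The same lemma gives $\mathbb EQ/\sqrt v\to\infty$ if $t\gtrsim1$, and also if $t\to0$ and $k=o(n)$. If $t\to0$ and $x=1$, it gives
$$\liminf\frac{\mathbb EQ}{\sqrt v}\ge(1-\alpha)^{m/2}\liminf\sqrt{\Lambda_N}>2z.$$
In each situation, Lemma 4.4 yields $\mathbb P(T_4=0)\le\Phi(-z)+o(1)$. $\square$

## 4. Proof of additional lemmas

Throughout this section $W\in\mathcal W(R)$, and we keep the notation of Section 3.

**Lemma 4.1.** *The following hold for $B\subset\mathcal V$.*

(a) *For $1\le j\le m$, we have $e_j(B)\le w(B)^j/j!$. The two sides are asymptotically equal if $\max_{i\in B}W_i=o(w(B))$, in particular if $w(B)\to\infty$. Moreover, $w(B)^m\lesssim1+e_m(B)$ always.*

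(b) *$e_m(B)^{m-1}\le e_{m-1}(B)^m$.*

(c) *$m\,e_m(B)\ge(|B|-m+1)\,\sigma^{1-m}e_{m-1}(B)$.*

(d) *If $X$ is a sum of independent Bernoulli variables and $\mathbb EX=\mu>0$, then for $s>0$,*
$$\mathbb P(G(X,\mu)\ge s)\le e^{-s},\qquad\mathbb P\big(|\sqrt X-\sqrt\mu|\ge\sqrt s\big)\le2e^{-s}.$$

*Proof.* Counting ordered tuples with a repeated entry gives
$$0\le w(B)^j-j!\,e_j(B)\le\binom j2\Big(\max_{i\in B}W_i\Big)w(B)^{j-1}.$$
Since $W_i\le1$, this proves (a).

For (b), we may assume $r=|B|\ge m$. By Maclaurin's inequality, $(e_j(B)/\binom rj)^{1/j}$ is nonincreasing in $j$. So is $\binom rj^{1/j}$, and hence so is their product.

For (c), write
$$m\,e_m(B)=\sum_{J\subset B,\,|J|=m-1}w(B\setminus J)\prod_{i\in J}W_i$$
and use $W_{\min}\ge\sigma^{1-m}$.

Part (d) follows from the Chernoff bound, whose exponent at the level $a$, in either tail, is $a\log(a/\mu)-a+\mu\ge(\sqrt a-\sqrt\mu)^2$. $\square$

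Given $\mathcal V_0$, the variables $d_i$ are independent, with means
$$\lambda_i=\beta W_i(1+\tau\mathbf 1_{i\in S}),\qquad\beta=e_{m-1}(\mathcal V_0),\qquad\tau=t\,e_{m-1}(S\cap\mathcal V_0)/\beta.$$
The null hypothesis corresponds to $t=0$.

**Lemma 4.2.** *On an event of probability tending to one,*
$$|\mathcal V_1|\sim(1-\alpha)N,\qquad w(\mathcal V_0)\sim\alpha\sigma,\qquad w(S\cap\mathcal V_0)=\alpha w(S)+o(\sigma),\qquad\beta\asymp\sigma^{m-1},$$
*and for all $i\in\mathcal V_1$,*
$$\lambda_i\le u_i\le\lambda_i+6\sqrt{\lambda_iL}+8L\lesssim L\lambda_i.\tag{12}$$

*Proof.* The random weights have variance at most $\sum_iW_i^2\le\sigma$. The first line therefore follows from Chebyshev's inequality and Lemma 4.1(a). By Lemma 4.1(d), w.h.p. $|\sqrt{d_i}-\sqrt{\lambda_i}|\le\sqrt{2L}$ for all $i$. This gives (12), since $\lambda_i\ge\beta W_{\min}\gtrsim1$. $\square$

**Lemma 4.3.** *Under the null, w.h.p. $\widehat p_D\ge e_m(D)$ for all $D\subset\mathcal V_1$. In Case 1, outside an event of probability $o(1)$, condition (11) implies*
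$$\widehat p_{D'}\le\begin{cases}(1+o(t))\,\mu,&\text{if } t=O(1),\\ \rho^{o(1)}\mu,&\text{if } t\to\infty.\end{cases}$$

*Proof.* Condition on a set $\mathcal V_0$ that satisfies the first line of Lemma 4.2. Under the null, $e_m(d;\mathcal V_1)$ has mean $\beta^me_m(\mathcal V_1)\asymp(\beta\sigma)^m$. Expanding it in the independent centered variables $d_i-\lambda_i$ bounds its variance by
$$\sum_{j=1}^m(\beta\sigma)^{j+2(m-j)}\lesssim(\beta\sigma)^{2m-1}.$$
Thus $e_m(d;\mathcal V_1)$ has relative fluctuations $O_P(\sigma^{-m/2})$. The same is true of $A_{\mathcal V_1}$, whose mean is $e_m(\mathcal V_1)$. The added term $\sqrt{LA_{\mathcal V_1}}$ has the larger relative size $\asymp\sqrt L\,\sigma^{-m/2}$. So w.h.p., for all $D\subset\mathcal V_1$,
$$\widehat p_D\ge\beta^{-m}e_m(u;D)\ge e_m(D).$$

Now consider Case 1. The variable $e_m(d;\mathcal V_1)$ is stochastically larger than under the null. The mean of $A_{\mathcal V_1}$ increases by at most $te_m(S)=o(\sigma^m)$. Hence w.h.p.
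$$\widehat p_{D'}\le(1+C\zeta)\,\beta^{-m}e_m(u;D'),\qquad\zeta=te_m(S)\sigma^{-m}+\sqrt L\,\sigma^{-m/2}.\tag{13}$$

Put $\xi=|D'|L/(\beta w(D'))$. From (11), the definition of $\tau$ and Lemma 4.1(a),
$$\xi\lesssim\frac{h(t)\mu}{\beta w(D')}\lesssim h(t)x_N^{m-1},\qquad\tau\lesssim tx_N^{m-1},\qquad w(D')^m\lesssim1+\mu\lesssim(1+h(t))\mu.$$
By (12), $u_i/\beta\le(1+\tau)(W_i+\Delta_i)$, where $\Delta_i=6\sqrt{W_iL/\beta}+8L/\beta$. The Cauchy–Schwarz inequality gives
$$\Delta_*:=\sum_{i\in D'}\Delta_i\le w(D')(6\sqrt\xi+8\xi).$$
Also $e_m(W+\Delta;D')\le\mu+\Delta_*(w(D')+\Delta_*)^{m-1}$. Therefore, whenever $h(t)x_N^{m-1}\to0$,
$$\frac{\widehat p_{D'}}\mu\le(1+C\zeta)\,\big(1+Ctx_N^{m-1}\big)^m\,\Big(1+C(1+h(t))\sqrt{h(t)x_N^{m-1}}\Big).\tag{14}$$

Suppose $t=O(1)$. By (11) and $h(t)\le t^2/2$, we have $L\lesssim t^2x_N^m\sigma^m$. Hence $\zeta\lesssim tx_N^{m/2}=o(t)$, and the right side of (14) is $1+o(t)$.

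Suppose instead that $t\to\infty$, so that $\rho e_m(S)=O(nL)$. Then $\zeta=o(1)$. Lemma 4.1(a) gives $x_N^m\lesssim nL/N\le N^{-\delta/2}$ for large $N$. If $\log\rho=o(L)$, the right side of (14) therefore tends to one. If $\log\rho\gtrsim L$, Lemma 4.1(c) gives
$$\tau\lesssim te_{m-1}(S)\sigma^{1-m}\lesssim te_m(S)/n\lesssim L.$$
By (12), $u_i\lesssim L^2\beta W_i$. Then (13) gives $\widehat p_{D'}\lesssim L^{2m}\mu=\rho^{o(1)}\mu$. $\square$

**Lemma 4.4.** *Let $(U,F)$ be deterministic and let the $A_I$ be any independent Bernoulli variables. Suppose that $\bar X_j=\mathbb EX_j\to\infty$ for $j=0,1,2$, and put $v=\bar X_0^2\bar X_2+\bar X_0\bar X_2^2+\bar X_1^3$. Then $\widehat v/v\to1$ in probability. For each fixed $y>0$ and either sign,*
$$\limsup\mathbb P\big(\pm(Q-\mathbb EQ)\ge y\sqrt v\big)\le\Phi(-y).$$

*Proof.* The first claim follows from Chebyshev's inequality. For the second, expand $Q-\mathbb EQ$ in the variables $A_I-\mathbb EA_I$. The quadratic part has variance at most $\bar X_0\bar X_2+\bar X_1^2=o(v)$.

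In the linear part, the coefficients on $\mathcal E_0,\mathcal E_1,\mathcal E_2$ are bounded in absolute value by $\bar X_2,\bar X_1,\bar X_0$, respectively. Its variance is therefore at most $v$, and its summands are uniformly $o(\sqrt v)$. By Lindeberg's theorem, every subsequential limit of $(Q-\mathbb EQ)/\sqrt v$ is centered normal, possibly degenerate, with variance at most one. $\square$

**Lemma 4.5.** *Suppose $x>0$. Condition on $\mathcal V_0$ and $(d_i)$, in the event of Lemma 4.2. Then $\theta$ exists, $\bar X_j\gtrsim g^2$ for $j=0,1,2$, and*
$$\frac{\mathbb EQ}{\sqrt v}\gtrsim\frac t\rho\,g,\qquad\frac{\mathbb EQ}{\sqrt v}\ge\frac{c-o(1)}\rho\sqrt{(1-\alpha)^m\,\frac nk\,\Lambda_N}.$$
*Here $c>0$ is a constant, and $c=1$ if $x=1$.*

*Proof.* We first show that $S$ carries a negligible part of the weight of $F$. The $u_i$ occupy $O(L)$ dyadic intervals. Hence $\theta$ exists, $|U|=O(N/L)$ and $|F|\sim(1-\alpha)N$.

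At least $N/L^2-n$ vertices of $F\setminus S$ have $u_i>\theta/2$. By (12), each has weight $\gtrsim\theta/(L\beta)$, so $w(F)\gtrsim N\theta/(L^3\beta)$. On the other hand, $\lambda_i\le\theta$ on $F$, and $1+\tau\asymp\rho$ because $x>0$. Consequently,
$$\max_{i\in F}W_i+\rho\,w(F\cap S)\lesssim\frac{n\theta}\beta\lesssim\frac{nL^3}N\,w(F)=o(w(F)).\tag{15}$$
It follows that
$$w(U\cap S)\sim(1-\alpha)x\sigma,\qquad y_N:=\frac{w(F)}{w(U)}\le\frac{1-x}x+o(1).$$

We next bound the moments. Let $\mu_j=e_{m-j}(U)e_j(F)$. By Lemma 4.1(a) and (15),
$$\mu_j\sim\frac{w(U)^{m-j}w(F)^j}{(m-j)!\,j!}\asymp y_N^j\mu_0.$$
Clearly $\mu_0\le\bar X_0\le\rho\mu_0$. For $j=1,2$, (15) gives
$$0\le\bar X_j-\mu_j\le t\,e_{m-j}(U)\,w(F\cap S)^j=o(t/\rho)\,\mu_j.$$
Therefore $v\le(1+o(1)+O(y_N))\,\rho^2\mu_0^2\mu_2$.

To bound $\mathbb EQ$, compare it term by term with (10). For a given $J\in\mathcal E_2$, the sets $I\subset U$ that meet $J$ satisfy $\sum p_I\le m\,w(U)^{m-1}$. Hence
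$$\mathbb EQ\ge t\mu_2\big(e_m(U\cap S)-m\,w(U)^{m-1}\big)-(\bar X_1^2-\mu_1^2)\ge(x^m-o(1))\,t\mu_0\mu_2,$$
where we used $\mu_1^2\asymp\mu_0\mu_2$. Thus
$$\frac{\mathbb EQ}{\sqrt v}\ge(c'-o(1))\,\frac t\rho\sqrt{\mu_2},\tag{16}$$
where $c'>0$, and $c'=1$ if $x=1$.

It remains to bound $\mu_2$ from below. Since $w(F)\ge|F|W_{\min}$,
$$\mu_2\ge(x^{m-2}-o(1))\,\frac{(1-\alpha)^m\sigma^{m-2}N^2W_{\min}^2}{2(m-2)!}.\tag{17}$$
We have $x_N\sigma=w(S)\le nW_{\max}\le n$. By (4),
$$W_{\max}/W_{\min}\le R\wedge\sigma^{m-1}\le(x^{1-m}+o(1))R_*.\tag{18}$$
Using (4) once more,
$$\mu_2\gtrsim\frac{N^2W_{\min}}\sigma\gtrsim\frac{N^2W_{\min}}{nW_{\max}}\gtrsim g^2.$$
As $y_N=O(1)$, this gives $\bar X_j\gtrsim g^2$ for $j=0,1,2$. With (16), it also gives the first bound on $\mathbb EQ/\sqrt v$.

Finally, $h(t)\le t^2/2$ and $e_m(D)\le\sigma^{m-2}k^2W_{\max}^2/m!$. So the witness condition (2) implies
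$$t^2\sigma^{m-2}\ge\frac{2\,m!\,K\log(N/n)}{kW_{\max}^2}.$$
Combining this with (17) and (18), we obtain
$$t^2\mu_2\ge(x^{3m-4}-o(1))\,(1-\alpha)^m\,\frac nk\,\Lambda_N.$$
Substitution into (16) gives the second bound. $\square$
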